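# Learning Privately from the Mistakes of Local Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ parties hold $n$ private examples each, and that each sends one short message to an aggregator with public unlabeled data. Can the aggregator release a differentially private classifier as accurate as one trained on all $Mn$ examples? We show that it can for every class of VC dimension $d$, provided that the parties send their *mistakes*. With $\tilde O(d)$ examples per party, the realizable error is $\tilde O(d/(\epsilon Mn))$ under pure differential privacy for a party's whole dataset. A single example per party already gives $\tilde O(d^2/(\epsilon Mn))$. At noise level $\eta$, messages of $\tilde O(d+\eta n)$ examples attain the pooled agnostic rate. A version of the result holds for parties with different distributions and dependent samples. We also prove lower bounds for any subexponential number of parties. These message sizes are optimal up to logarithms, unlabeled data are necessary even without privacy, and a method that sees only the votes of local classifiers can be no better than one party alone, up to a constant factor.

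## 1 Introduction

Consider a large number of devices, each with too little data to train a good classifier. Together they have enough, but they do not wish to upload their datasets or to stay online for many rounds of training. Each device is willing to send one small message to a trusted aggregator, which must then publish a classifier that protects all the data of every device.

Hamm, Cao and Belkin (2016) proposed that the message be a locally trained classifier. Their aggregator labels auxiliary unlabeled data with the votes of the ensemble and privately fits a global classifier to these labels. The same architecture underlies PATE (Papernot et al., 2017). The purpose of collaborating is to do better than a single party, and ideally as well as a learner with all the data. Hamm et al. point out that their bounds do not make this comparison, and they leave it to experiments. This raises the question of whether one short message per party can replace the pooled data, and what the message must contain.

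In this paper we answer both parts of the question. The table gives the worst-case realizable error over classes of VC dimension $d$, in the parameter ranges of the cited results.

| The aggregator receives | Error | Result |
|---|---|---|
| All $Mn$ examples, and unlabeled data | $\tilde\Theta\big(d/(\epsilon Mn)\big)$ | benchmark |
| Votes of local classifiers on unlabeled data | $\Omega(d/n)$ | Theorem 2 |
| $k$ examples per party, no unlabeled data | $\Omega\big(d/(n+Mk)\big)$ | Theorem 3 |
| $k$ examples per party, and unlabeled data | $\tilde\Theta\Big(\dfrac{d}{\epsilon Mn}\cdot\dfrac{d}{\min\{k,d\}}\Big)$ | Theorem 2, Corollary 7 |

The idea behind the upper bounds is that unlabeled data can stand in for the examples a party predicts correctly. Only the examples it gets wrong have to be sent.

To summarize: 1) one round attains the pooled private rate for every VC class, with or without label noise; 2) the number of examples a party must send is, up to logarithms, the number of mistakes of a good local classifier; 3) a second protocol sends no classifier, works with one example per party, and allows an arbitrary population of parties. The results are statistical. Our private aggregators are not computationally efficient, and they see a few raw examples, which Theorem 2 shows cannot be avoided in general.

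Sec. 2 gives definitions. Sec. 3 states the lower bounds, and Sec. 4 presents the two protocols. Sec. 5 discusses related work and Sec. 6 concludes. The Appendix contains the remaining proofs.

## 2 Preliminary

### 2.1 One-round protocols

Let $H$ be a class of functions $\mathcal X\to\{-1,1\}$ with VC dimension at most $d\ge1$, satisfying the usual measurability conditions. For a distribution $P$ on labeled examples, let $R(h)=P(h(x)\ne y)$ and $R^*=\inf_{h\in H}R(h)$. We call $P$ *realizable* if some $h\in H$ has $R(h)=0$.

Until Sec. 4.3, each party holds an independent i.i.d. sample from $P$, and the auxiliary data are $N$ further unlabeled draws from $P$.

In a **$(k,b)$-protocol**, each party sends at most $k$ of its labeled examples and a string of $b$ bits. The message may depend on the party's sample, the auxiliary data, and public and private coins. From the messages, the auxiliary data and the public coins, a randomized aggregator outputs a classifier $\hat h$. Our protocols output members of $H$. Our lower bounds allow any output.

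Throughout, $0<\epsilon\le1$ and $0<\beta\le1/2$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write
$$D=d\log(2+Mn+N)+\log(1/\beta),$$
and $\tilde O$ hides logarithms of $M,n,N,1/\beta$.

### 2.2 Differential privacy

A protocol is **$\epsilon$-private** if, for all auxiliary data and public coins, replacing one message by any other changes the probability of every set of outputs by a factor of at most $e^\epsilon$. The released classifier is then $\epsilon$-differentially private (Dwork et al., 2006) with respect to the entire dataset of a party, with no assumption on the data.

We use the exponential mechanism (McSherry and Talwar, 2007). Suppose one message changes a score $s(u)$, defined on a finite set $\hat H$, by at most $\kappa$. Sampling $\hat h$ with probability proportional to $\exp(-\epsilon s(\hat h)/(2\kappa))$ is $\epsilon$-private, and with probability at least $1-\beta/4$,
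$$s(\hat h)\le\min_u s(u)+\frac{2\kappa}{\epsilon}\log\frac{4|\hat H|}{\beta}.\tag{1}$$

### 2.3 Covers from auxiliary data

A *block* $X$ is a finite sequence of unlabeled points, and $h(X)$ is its sequence of labels under $h$. The *cover* of a collection of blocks is a set $\hat H\subseteq H$ with one hypothesis for each labeling that $H$ induces on their points.

**Lemma 1.** *Take $J$ i.i.d. blocks of length at most $N/J$, and fix $h_0\in H$. Their cover has $|\hat H|\le(N+1)^d$. With probability at least $1-\beta/4$, it contains an $h$ with $\Pr[h(X)\ne h_0(X)]\le CD/J$ for a fresh block $X$.*

*Proof.* The size bound is Sauer's lemma. By the same lemma, the events $\{X:h(X)\ne h_0(X)\}$ have at most $G=(2N+1)^d$ traces on any $2J$ blocks. For $xJ\ge8$, the probability that one of these events has measure above $x$ and misses all $J$ blocks is at most $2G\,2^{-xJ/2}$ (Blumer et al., 1989). Apply this to the member of $\hat H$ that agrees with $h_0$ on the blocks. ∎

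## 3 Limits of transferring knowledge

### 3.1 Local classifiers are not enough

Our first result says that side information, even of exponential length, cannot make up for missing examples. A fraction with denominator zero is read as infinite.

**Theorem 2.** *Let $n\ge d\ge200$ and $M^2\big(b+k\log(n+1)\big)\le2^{d/5}$. There is a class with $|H|\le2^d$ such that, for every $N$ and every $\epsilon$-private $(k,b)$-protocol:*

*(i) for some realizable $P$,*
$$\mathbb E R(\hat h)\ge c\,\frac dn\,\min\Big\{1,\frac{d}{\epsilon M\min\{k,d\}}\Big\};$$

*(ii) for every $\eta\in(0,1]$, some $P$ with $R^*\le\eta$ gives*
$$\mathbb E R(\hat h)-R^*\ge c\min\Big\{\eta,\ \sqrt{\frac{\eta d}{n}},\ \eta\sqrt{\frac{d}{Mk}}\Big\}.$$

*Both bounds hold for non-private protocols with $\epsilon$ replaced by $1$.*

The votes of a classifier on the auxiliary data form a message with $k=0$ and $b=N$. So when $M^2N\le2^{d/5}$, every method based on hard or averaged votes has error $\Omega(d/n)$ on this class, however the local classifiers are trained. A single party reaches $O(d/n)$ by choosing any consistent hypothesis. Sending a member of $H$, which takes $d$ bits, is subject to the same bound.

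For large $M$, part (i) shows that the pooled rate $d/(\epsilon Mn)$ requires $k=\Omega(d)$. When $\eta n\ge d$, part (ii) shows that the pooled agnostic rate $\sqrt{\eta d/(Mn)}$ requires $k=\Omega(\eta n)$.

The class has exponentially many features, of which only one matters. A party cannot tell which one. We prove that its $k$ selected examples are then worth no more than $k$ random examples from the informative region.

### 3.2 Auxiliary data are necessary

**Theorem 3.** *Let $n\ge d\ge20$, $M\le2^{d/20}$, $k\ge1$ and $b,N\ge0$. There is a finite class of VC dimension at most $d$ such that every $(k,b)$-protocol, private or not, satisfies*
$$\mathbb E R(\hat h)\ge\frac{c\,d}{n+Mk+N}$$
*for some realizable $P$.*

With $N=0$, nothing beats the better of two trivial methods by more than a constant: using one party's classifier, or pooling $k$ random examples from each party. When $k\ll n$ and $M$ is large, error $O(d/(Mn))$ requires $N=\Omega(Mn)$. Auxiliary data were introduced to make private release possible, but in one round they are also needed for accuracy.

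## 4 Finding a global private classifier

We give two protocols. The first accepts arbitrary local classifiers and bounds the excess risk under any label noise. The second uses shorter messages and does not need a common data distribution.

### 4.1 First method: soft labels corrected by mistakes

In this subsection each party has $2n$ examples and $N=2Mn$. Party $i$ trains any classifier $f_i$ on its first $n$ examples. Let $E_i$ list the examples among the other $n$ that $f_i$ misclassifies.

Half of the auxiliary data is used for the cover. The rest is divided into blocks $(z_{i1},\dots,z_{in})$, one for each party. Define
$$\hat R_i(h)=\frac1n\sum_{j=1}^n I[h(z_{ij})\ne f_i(z_{ij})]-\frac1n\sum_{(x,y)\in E_i}y\,h(x).\tag{2}$$

Averaged over parties, the first term estimates the soft-label risk of Hamm et al. for the zero-one loss. That risk inherits the bias of the local classifiers, which does not shrink with $M$. The second term removes the bias. Indeed,
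$$I[h(x)\ne y]-I[h(x)\ne f_i(x)]=-y\,h(x)\,I[f_i(x)\ne y],$$
so $\mathbb E\hat R_i(h)=R(h)$ for every $f_i$.

Let $\eta$ be a known upper bound on $R^*$; the value $\eta=1$ is always allowed. Set
$$\ell=\log(40Mn),\qquad \tau=104\big(\sqrt{\eta\ell/n}+\ell/n\big),$$
and let $\operatorname{clip}$ be the projection onto $[-\tau,\tau]$.

> **Algorithm 1: DP ensemble with corrected risk**
>
> 1. Party $i$ sends $E_i$ and the votes $f_i(z_{i1}),\dots,f_i(z_{in})$.
> 2. Form the cover $\hat H$ of the other $Mn$ auxiliary points.
> 3. For $u,v\in\hat H$, compute $T(u,v)=\frac1M\sum_i\operatorname{clip}\big(\hat R_i(u)-\hat R_i(v)\big)$. Let $s(u)=\max_vT(u,v)$.
> 4. Output $\hat h\in\hat H$ with probability proportional to $\exp\big(-\epsilon M s(\hat h)/(4\tau)\big)$.

**Theorem 4.** *Algorithm 1 is $\epsilon$-private. If $\epsilon M\ge CD$ and $R^*\le\eta$, then for any local training procedures, with probability at least $1-\beta$,*
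$$R(\hat h)\le R^*+C\sqrt{\frac{\eta D}{Mn}}+\frac{CD}{\epsilon M}\Big(\sqrt{\frac{\eta\ell}{n}}+\frac{\ell}{n}\Big).$$

For $\eta=0$ and $\eta=1$, this matches up to logarithms the user-level bounds known for an aggregator that holds all the data and the same cover (Ghazi et al., 2023; Li et al., 2024).

The quality of the local classifiers affects only the message length. Suppose $f_i$ minimizes empirical risk over $H$. The relative VC inequality (see Boucheron et al., 2005) gives $R(f_i)\le2R^*+CD/n$ for all $i$ with probability at least $1-\beta/2$. By a Chernoff bound, with probability at least $1-\beta$ every party then sends
$$O(\eta n+D)\ \text{examples}.$$
By Sauer's lemma, its votes take $O(d\log(n+1))$ bits. For constant $\epsilon$, Theorems 2 and 3 show that both the number of examples and the amount of auxiliary data are optimal up to logarithms.

If the budget $k$ lies between $CD$ and $\eta n$, run the algorithm with $\lfloor ck/\eta\rfloor$ in place of $n$. The sampling term becomes $O(\eta\sqrt{D/(Mk)})$, which matches the last term of Theorem 2(ii).

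### 4.2 Issues of the correction

Equation (2) needs auxiliary points from the distribution of party $i$ itself. If parties have different distributions, the aggregator has no such points and the estimate is biased. The equation also needs the votes of $f_i$, so it does not apply when the whole message is a single example.

### 4.3 Second method: simulating the mistakes

We now let the datasets $(X,Y)$ of the parties be i.i.d. draws from an **arbitrary distribution over labeled sequences of length at most $n$**. Parties may thus have different sizes and different feature distributions, and the examples within a party may be dependent. The auxiliary data are $2J$ unlabeled blocks from the same population, and we put $N=2Jn$.

We measure performance by the *party error*
$$\rho(h)=\Pr[h(X)\ne Y],$$
the probability that $h$ errs anywhere on the dataset of a new party.

Each party runs the halving algorithm (Littlestone, 1988) on its own data. It lists the labelings that $H$ induces on $X$ and visits the points in order. At each point it predicts the majority label among the labelings consistent with the earlier true labels, predicting $+1$ if there is a tie or none is left. Each mistake removes at least half of the remaining labelings. So if $Y$ is induced by $H$, there are at most $d\log_2(n+1)$ mistakes.

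Given a budget $k\ge1$, let
$$r=\big\lceil d\log_2(n+1)/k\big\rceil.$$
The party divides its first $rk$ mistakes, in order, into $r$ groups of at most $k$, some possibly empty. Its message $m(X,Y)$ is a uniformly random group.

A message *refutes* $v$ if it contains an example that $v$ misclassifies. Define
$$A(u,v)=\Pr[m(X,u(X))\text{ refutes }v],\qquad B(v)=\Pr[m(X,Y)\text{ refutes }v].$$
A wrong hypothesis may never be refuted, because the examples that contradict it may all have been predicted correctly. However, this cannot happen in both directions.

**Lemma 5.** *For all $u,v\in H$,* $\ A(u,v)+A(v,u)\ge\Pr[u(X)\ne v(X)]/r$.

*Proof.* Fix $X$ with $u(X)\ne v(X)$, and let $x_j$ be the first point where they differ. The prediction at $x_j$ is the same under both labelings, so it is a mistake under one of them, say $u$. With probability at least $1/r$, the message $m(X,u(X))$ contains $(x_j,u(x_j))$, which refutes $v$. Now average over $X$. ∎

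Let $h$ be the true hypothesis and let $u$ be far from it. By the lemma, either the messages often refute $u$, or they *would* often refute $h$ if $u$ were true. In the second case $u$ predicts refutations that never arrive. The aggregator can detect this, because $A(u,v)$ can be estimated from unlabeled data: label an auxiliary block with $u$ and run the local rule.

> **Algorithm 2: DP ensemble by simulated mistakes**
>
> 1. Party $i$ sends $m(X_i,Y_i)$.
> 2. Form the cover $\hat H$ of the first $J$ auxiliary blocks.
> 3. Let $\hat B(v)$ be the fraction of received messages that refute $v$. Let $\hat A(u,v)$ be the fraction of the other $J$ auxiliary blocks $X$ for which a draw of $m(X,u(X))$ refutes $v$.
> 4. For $u\in\hat H$, compute $s(u)=\hat B(u)+\max_{v\in\hat H}\big(\hat A(u,v)-4\hat B(v)\big)$.
> 5. Output $\hat h\in\hat H$ with probability proportional to $\exp\big(-\epsilon Ms(\hat h)/10\big)$.

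### 4.4 Privacy and performance

**Theorem 6.** *Algorithm 2 is an $\epsilon$-private $(k,0)$-protocol. For every population of parties and every reference hypothesis $h_0\in H$, with probability at least $1-\beta$,*
$$\rho(\hat h)\le Cr\Big(\rho(h_0)+\frac{D}{\epsilon M}+\frac DJ\Big).$$

When $k\ge d\log_2(n+1)$ we have $r=1$. Up to a constant factor, the bound is then the one obtained by running the exponential mechanism over $\hat H$ on the complete datasets. In the i.i.d. setting, party error converts to ordinary error with a gain of $n$.

**Corollary 7.** *Suppose all data are i.i.d. from a realizable $P$, with $n$ examples per party and per block. If $J\ge\epsilon M\ge CrD$, then with probability at least $1-\beta$,*
$$R(\hat h)\le\frac{CrD}{\epsilon Mn}=\tilde O\Big(\frac{d^2}{\epsilon\,\min\{k,d\}\,Mn}\Big).$$

*Proof.* We have $\rho(h)=1-(1-R(h))^n\ge\frac12\min\{1,nR(h)\}$. Under the assumptions, Theorem 6 gives $\rho(\hat h)\le C'rD/(\epsilon M)<1/2$. Hence $R(\hat h)\le2\rho(\hat h)/n$. ∎

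Wherever Theorem 2(i) also applies, this bound is tight up to logarithms in $d,k,M,n$ and $\epsilon$ simultaneously. In particular, one well-chosen example is worth about $n/d$ random ones.

### 4.5 Extensions

*Corrupted parties.* If an adversary replaces a fraction $\psi$ of the messages in Algorithm 2, each score moves by at most $5\psi$. The proof of Theorem 6 then gives the same bound with an additional $Cr\psi$.

*Frequent label noise.* If most parties have some noisy labels, $\rho(h_0)$ is large. In that case, let every party and every auxiliary block keep each point independently with probability $1/\lambda$, where $\lambda\ge1$. A hypothesis with $e$ errors on the original dataset errs on the thinned one with probability $1-(1-1/\lambda)^e$. This is within a factor of two of $\min\{1,e/\lambda\}$. So Theorem 6 also holds for the loss $\mathbb E\min\{1,e/\lambda\}$, for any chosen $\lambda$.

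## 5 Related work

Private aggregation of local classifiers was studied by Pathak et al. (2010), Hamm et al. (2016) and Papernot et al. (2017). Bassily et al. (2018) and Liu et al. (2021) gave learning guarantees for voting methods. Their distribution-free guarantees are limited by the error of a single local classifier, and Theorem 2 shows that this limit is inherent.

With pooled data, Beimel et al. (2015) and Alon et al. (2019) learn any VC class by applying the exponential mechanism to a cover built from public points. We use their construction in Lemma 1. User-level rates for pooled data are due to Ghazi et al. (2023) and Li et al. (2024). Selecting privately through pairwise comparisons follows Bun et al. (2019).

In distributed PAC learning, the general protocols of Balcan et al. (2012) and Daumé et al. (2012) reach error $\alpha$ either with about $d/\alpha$ examples in one round or with about $\log(1/\alpha)$ rounds of boosting. Their short one-round protocols are for special classes. Kane et al. (2019) study communication measured in examples, and Filmus et al. (2022) give an interactive protocol whose cost grows with the number of noisy labels. These works allow adversarial partitions of the data, which we do not. For smooth strongly convex losses, one-shot averaging matches pooled data when local samples are large enough (Zhang et al., 2013). Unlabeled data relax a similar condition for kernel regression (Chang et al., 2017).

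Several of our ingredients come from other settings. Equation (2) is the difference estimator used in prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023). We use the fact that its correction is supported on the mistakes. Keeping the examples that surprise a pilot model also appears in Fithian and Hastie (2014). The property in Lemma 5 is that of no-clash teaching (Kirkpatrick et al., 2019), for which $O(d)$ examples are now known not to suffice in general (arXiv:2612.21318). Comparing observed statistics with simulated ones is the principle of indirect inference (Gouriéroux et al., 1993).

Theorem 2 builds on the hide-and-seek method of Shamir (2014). The new difficulty is that a selected example reveals every coordinate. Theorem 3 draws on the difficulty of learning from positive examples alone (Natarajan, 1987).

## 6 Conclusion

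One message per party can replace the pooled data for every VC class, under privacy for a party's entire dataset. Two ingredients make this possible: 1) the examples on which local predictors err, and 2) auxiliary unlabeled data. In the worst case neither can be dropped. It remains open to remove the logarithmic factors, and to determine the best message size for particular classes such as halfspaces.

## A Proofs

Notation introduced within a proof is local to it. We write $\mathcal I$ for mutual information and $\mathrm{TV}$ for total variation distance.

### A.1 Proof of Theorem 2

**The class.** Let $t=\lfloor d/2\rfloor$, $L=2^t$ and $Z=\{0,\dots,t\}\times\{\pm1\}$. The domain is $Z^L\cup\{\bot\}$. Write a point of $Z^L$ as $x=((a_1,s_1),\dots,(a_L,s_L))$. For $j\in[L]$ and $\theta\in\{\pm1\}^t$, with $\theta_0=1$, define
$$h_{j,\theta}(x)=s_j\theta_{a_j},\qquad h_{j,\theta}(\bot)=1.$$
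There are at most $4^t\le2^d$ hypotheses.

Fix $p,w,\gamma\in(0,1]$ with $np\gamma^2\le t/4$. Let $\mu$ be the law on $Z$ in which $a=0$ with probability $1-w$, $a$ is otherwise uniform on $[t]$, and $s$ is an independent uniform sign.

Under $P_{j,\theta}$, an example is $(\bot,1)$ with probability $1-p$. Otherwise $x\sim\mu^L$, and $y=h_{j,\theta}(x)$ with probability $(1+\gamma)/2$. The hypothesis $h_{j,\theta}$ is Bayes optimal, with risk $p(1-\gamma)/2$. The *null* distribution is the same with $\gamma=0$. All these distributions have the same marginal on $x$.

**One party.** Let $\omega$ consist of the auxiliary data, the public coins, the party's private coins and its labels $y_1,\dots,y_n$, where we record $y_\nu=0$ if the $\nu$th point is $\bot$. Arrange the features in a matrix $X\in Z^{n\times L}$, filling the rows of $\bot$ with unused draws from $\mu^L$. Subscripts of $X$ denote rows and superscripts denote columns.

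Under the null, $X$ has i.i.d. entries and is independent of $\omega$. The density of $P_{j,\theta}$ relative to the null is
$$\Lambda(\omega,X^j)=\prod_{\nu=1}^n\big(1+\gamma y_\nu s_{\nu j}\theta_{a_{\nu j}}\big),$$
and its second moment under the null is $(1+p\gamma^2)^n\le e^{t/4}\le2^{t/2}$.

Let $\sigma$ consist of the list $S$ of selected indices and the $b$ bits. It is a function of $(\omega,X)$ with at most $\Gamma=2^b(n+1)^k$ values. The message is a function of $(\omega,\sigma,X_S)$.

Let $\mathsf P_j$ be the null law of $(\omega,\sigma,X^j,X_S)$. Define a second law $\mathsf Q_j$ as follows:

1. Draw $(\omega,\sigma)$ from its null law.
2. Draw $X^j\sim\mu^n$ independently.
3. Draw the other columns $X_S^{-j}$ of the selected rows from their null law given $(\omega,\sigma,X_S^j)$. Use a fixed value where this law is undefined.

We claim that
$$\sum_{j=1}^L\mathrm{KL}(\mathsf P_j\|\mathsf Q_j)\le2\log\Gamma.\tag{3}$$
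By the chain rule, with information computed under the null,
$$\mathrm{KL}(\mathsf P_j\|\mathsf Q_j)=\mathcal I(X^j;\sigma\mid\omega)+\mathcal I(X^j_{S^c};X_S^{-j}\mid\omega,\sigma,X_S^j).$$
The columns are independent, so the first terms sum to at most $\mathcal I(X;\sigma\mid\omega)\le\log\Gamma$.

The second term is at most the expected divergence from $\mu^{S^c}$ of the law of $X^j_{S^c}$ given $(\omega,\sigma,X_S)$. Divergence from a product measure is superadditive, so these terms sum to at most
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{S^c}\mid\omega,\sigma,X_S)\,\big\|\,\mu^{S^c\times[L]}\big).$$
For a value $\sigma'$ with index list $S'$, put $\pi(\sigma')=\Pr[\sigma=\sigma'\mid\omega,X_{S'}]$. The conditional law in the last display is the product measure conditioned on an event of probability $\pi(\sigma)$. The display therefore equals $\mathbb E\log(1/\pi(\sigma))$. By Jensen's inequality, this is at most
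$$\log\sum_{\sigma'}\mathbb E\frac{I[\sigma=\sigma']}{\pi(\sigma')}\le\log\Gamma.$$
This proves (3).

**Simulation.** Under $P_{j,\theta}$, the tuple $(\omega,\sigma,X^j,X_S)$ has law $\Lambda\mathsf P_j$. The pair $(\omega,X^j)$ has the same law under $\mathsf P_j$ and $\mathsf Q_j$, so $\Lambda\mathsf Q_j$ is also a probability measure. Cauchy–Schwarz and the bound $\int(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$ give
$$\mathrm{TV}(\Lambda\mathsf P_j,\Lambda\mathsf Q_j)=\tfrac12\int\Lambda\big(\sqrt{\mathsf P_j}+\sqrt{\mathsf Q_j}\big)\big|\sqrt{\mathsf P_j}-\sqrt{\mathsf Q_j}\big|\le\sqrt{2^{t/2}\,\mathrm{KL}(\mathsf P_j\|\mathsf Q_j)}.$$
The right side does not depend on $\theta$. Sum it over the parties and average over $j$. By (3), there is a $j$ for which the sum is at most
$$M\sqrt{2\log\Gamma}\;2^{-t/4}\le\sqrt2\cdot2^{d/10-t/4}\le1/8.$$
Fix this $j$.

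Given the auxiliary data and public coins, the parties are independent. Generate their messages from $\Lambda\mathsf Q_j$ instead, again conditionally independently. For every $\theta$, this changes the law of the aggregator's input by at most $1/8$ in total variation.

Under $\Lambda\mathsf Q_j$, the pair $(\omega,\sigma)$ has its null law. Given this pair, the entries of $X_S^j$ are independent, with densities $1+\gamma y_\nu s\theta_a$ relative to $\mu$. Step 3 does not involve $\theta$.

Call a pair $(a,\xi)$ a *basic sample* if $a$ is distributed as under $\mu$ and $\xi$ is a sign with conditional mean $\gamma\theta_a$. An entry of $X_S^j$ is obtained from a basic sample by setting $s=y_\nu\xi$, or by drawing $s$ uniformly if $y_\nu=0$. Hence **each simulated message can be generated from $k$ i.i.d. basic samples, without knowledge of $\theta$.**

**Reduction to testing.** For $a\in[t]$ and a sign $e$, let $q_a(e)$ be the probability that $\hat h(x)\ne s_je$, given $x\ne\bot$ and $a_j=a$. Then $q_a(1)+q_a(-1)=1$, and
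$$R(\hat h)-R^*\ge\frac{p\gamma w}{t}\sum_{a=1}^tq_a(\theta_a).$$
Suppose the real output laws are within $1/2$ in total variation whenever $\theta$ and $\theta'$ differ in one coordinate. Pairing such vectors shows that $\mathbb Eq_a(\theta_a)\ge1/4$ for uniform $\theta$. So some $\theta$ has
$$\mathbb ER(\hat h)-R^*\ge p\gamma w/4.\tag{4}$$
By the simulation, it is enough that the simulated output laws be within $1/4$.

**Part (i).** Take
$$\gamma=1,\qquad p=\frac{t}{4n},\qquad w=\min\Big\{1,\frac{t}{8\epsilon M\min\{k,d\}}\Big\}.$$
Changing one message moves the output law by at most $e^\epsilon-1\le2\epsilon$. With $\epsilon=1$, this holds trivially for a non-private aggregator too.

If $k\le d$, couple the basic samples under $\theta$ and $\theta'$ by using the same values of $a$. A party's simulated message changes with probability at most $kw/t$. The simulated outputs are therefore within $2\epsilon Mkw/t\le1/4$.

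If $k>d$, couple the real samples by using the same features. A party's sample changes with probability at most $npw/t=w/4$, so the real outputs are within $\epsilon Mw/2\le1/4$. This case does not use the simulation, so it also proves the lower bound for pooled data.

In both cases (4) gives (i).

**Part (ii).** Take
$$p=\eta,\qquad w=1,\qquad\gamma=\tfrac18\min\Big\{1,\sqrt{\frac{t}{\eta n}},\sqrt{\frac{t}{Mk}}\Big\}.$$
Then $R^*\le\eta$ and $np\gamma^2\le t/4$. For neighboring $\theta,\theta'$, the divergence between the $Mk$ basic samples is
$$\frac{Mk}{t}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3Mk\gamma^2}{t}\le\frac3{64}.$$
By Pinsker's inequality the simulated outputs are within $1/4$, and (4) gives (ii). ∎

### A.2 Proof of Theorem 3

**The class.** Let $t=2\lfloor d/20\rfloor$, so that $t\ge2$, $d/20\le t\le d/10$ and $M\le2^t$. Let $q$ be a prime that is sufficiently large in terms of all other parameters. For polynomials $g,f$ over $\mathbb F_q$ of degree less than $t$, define on $\mathbb F_q^3$
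$$h_{g,f}(u,v,w)=1\iff v=g(u)\ \text{ and }\ w\ne f(u).$$
Graphs of such polynomials have VC dimension at most $t$. On $10t$ points the class therefore induces at most $(10e)^{2t}<2^{10t}$ labelings, so its VC dimension is less than $d$.

Let $c_0=10^{-4}$ and $p=c_0t/(n+Mk+N)$. Choose $g,f$ independently and uniformly. A point is generated from uniform $u,v,w$ and has one of three types:

| Type | Probability | Point |
|---|---|---|
| $0$ | $1-2p$ | $(u,v,w)$ |
| $+$ | $p$ | $(u,g(u),w)$ |
| $-$ | $p$ | $(u,g(u),f(u))$ |

Labels are given by $h_{g,f}$. Call the last two types *special*. We will show that a party cannot find its points of type $-$, which are the ones that carry information about $f$.

**An ideal experiment.** Make three changes.

1. Condition each party's sample, and the auxiliary sample, on having at most $t/2$ special points.
2. Give a point label $1$ exactly when its type is $+$.
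3. List the auxiliary sample first and then a party's own sample. If a special point repeats the first coordinate of an earlier special point in this list, give it fresh uniform second and third coordinates.

The first change costs at most $(M+1)(4ec_0)^{t/2}\le0.01$ in total variation, by the binomial tail bound. The other two cost $O((Mn+N)^2/q)$. So the experiments are within $1/4$ of each other.

We work in the ideal experiment. The values of a random polynomial at $t$ distinct arguments are independent and uniform. Hence, after averaging over $g$ and $f$:

$(*)$ *Given all their types, the auxiliary points and the points of any one party are i.i.d. uniform on $\mathbb F_q^3$.*

**Information in one message.** Let $U$ consist of the auxiliary points, their types and the public coins. Fix a party with points $z_1,\dots,z_n$ and message $m$. For large $q$ the message takes at most $q^{4k}$ values.

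Let $S_+$ and $S_-$ index the party's points of types $+$ and $-$. Let $V$ consist of $U$, the party's private coins, $S_+$ and $z_{S_+}$. Given $(g,U)$, the pair $(V,S_-)$ is independent of $f$. Therefore
$$\mathcal I(f;m\mid g,U)\le\mathcal I(f;m\mid g,V,S_-)\le\mathcal I(f,g;m\mid V,S_-)\le\mathcal I(z_{S_-};m\mid V,S_-).$$
The last step holds because the points of type $0$ are independent of $(f,g)$ given $(V,S_-,z_{S_-})$.

Now fix $V$. By $(*)$, the points outside $S_+$ are i.i.d. and independent of $S_-$. The message is a function of these points, since all their labels are $-1$. Each of their indices lies in $S_-$ with probability at most $p/(1-p)\le2p$, by symmetry and because conditioning on an upper bound only lowers the expected size of $S_-$.

For a fixed set $S$ of these indices, independence and the chain rule give
$$\mathcal I(z_S;m)\le\sum_{\nu\in S}\mathcal I(z_\nu;m\mid z_{<\nu}).$$
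Over all indices, the terms on the right sum to at most $4k\log q$. Averaging over $S=S_-$ and over $V$,
$$\mathcal I(f;m\mid g,U)\le8pk\log q.$$

**Total information.** In $U$, only the third coordinates of the points of type $-$ depend on $f$. Their expected number is at most $pN$, so $\mathcal I(f;U\mid g)\le pN\log q$. The messages are independent given $(f,g,U)$, so their information about $f$ is subadditive. Thus
$$\mathcal I(f;\hat h,g)=\mathcal I(f;\hat h\mid g)\le(pN+8pMk)\log q\le8c_0t\log q.\tag{5}$$

**Accuracy needs more information.** Let $G$ be the event that $R(\hat h)\le p/10$, where risk is measured under the original distribution for $(g,f)$. Put
$$W=\{(u,w):\hat h(u,g(u),w)=-1\}.$$
On $G$, the points of type $+$ force $|W|\le q^2/10+q$. The points of type $-$ force $(u,f(u))\in W$ for at least $9q/10$ values of $u$.

Fix $(\hat h,g)$ with $|W|\le q^2/10+q$, and draw $f$ independently. The count $\Sigma=\sum_uI[(u,f(u))\in W]$ has mean at most $q/10+1$, and its terms are $t$-wise independent. Its $t$th central moment equals that of an independent sum, which is at most $(tq)^{t/2}$. Since $t$ is even,
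$$\Pr[\Sigma\ge9q/10]\le\frac{(tq)^{t/2}}{(q/2)^t}=\Big(\frac{4t}{q}\Big)^{t/2}\le q^{-t/4}.$$
So $G$ has probability at most $q^{-t/4}$ when $f$ is independent of $(\hat h,g)$. Data processing for the indicator of $G$, together with (5), gives
$$\Pr[G]\le\frac{8c_0t\log q+\log2}{(t/4)\log q}\le\frac14.$$
In the original experiment $\Pr[G]\le1/2$, so $\mathbb ER(\hat h)\ge p/20$. Some fixed pair $(g,f)$ satisfies the same bound. ∎

### A.3 Proof of Theorem 4

One message changes each $T(u,v)$, and hence each score, by at most $2\tau/M$. The cover depends only on auxiliary data. Privacy follows from Sec. 2.2.

Condition on the local classifiers and on $\hat H$, and let $h$ minimize $R$ over $\hat H$. Apply Lemma 1 with blocks of one point and a hypothesis of risk at most $R^*+1/(Mn)$. With probability at least $1-\beta/4$,
$$R(h)\le R^*+\frac{CD}{Mn}\le\eta+\frac1n.\tag{6}$$

**One party.** Fix $v\in\hat H$. Put $\Delta=R(v)-R(h)\ge0$ and $\phi=(h-v)/2$. The variable $Y_i=\hat R_i(v)-\hat R_i(h)$ is the average of $n$ independent copies of
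$$f_i(z)\phi(z)+\big(y-f_i(x)\big)\phi(x),$$
where $z$ is independent of $(x,y)$. This expression has mean $\Delta$ and absolute value at most $3$. Its variance is at most $5P(h\ne v)\le5(2R(h)+\Delta)$. By Bernstein's inequality and (6), with probability at least $1-2e^{-\ell}$,
$$|Y_i-\Delta|\le\sqrt{\frac{10(2R(h)+\Delta)\ell}{n}}+\frac{3\ell}{n}\le\frac\Delta2+\frac\tau8.\tag{7}$$

**Averaging over parties.** The $Y_i$ are independent. Let
$$\gamma=C\Big(\sqrt{\frac{\eta D}{Mn}}+\frac{\tau D}{M}\Big).$$
In each of the two cases below we allow failure probability $\beta/(4|\hat H|)$, the logarithm of whose reciprocal is $O(D)$.

Suppose $\Delta\le\tau/2$. On the event (7), $Y_i$ is not clipped. Clipping therefore changes its mean by at most $6e^{-\ell}\le1/(Mn)$, and it does not increase the variance. Bernstein's inequality over the parties gives
$$T(v,h)\ge\Delta-\frac1{Mn}-C'\sqrt{\frac{(R(h)+\Delta)D}{Mn}}-\frac{C'\tau D}{M}\ge\frac\Delta2-\gamma.$$
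The last step uses the first inequality of (6) and $\tau\ge1/n$.

Suppose $\Delta>\tau/2$. On the event (7), $Y_i\ge\tau/8$. Hence
$$\mathbb E\operatorname{clip}(Y_i)\ge\frac\tau8-\frac{9\tau}{8}\cdot2e^{-\ell}\ge\frac\tau{16}.$$
Since $M\ge CD$, Hoeffding's inequality gives $T(v,h)\ge\tau/32$.

By a union bound, with probability at least $1-\beta/4$,
$$T(v,h)\ge\min\Big\{\frac{R(v)-R(h)}{2},\frac{\tau}{32}\Big\}-\gamma\qquad\text{for all }v\in\hat H.\tag{8}$$

**Selection.** Since $T(h,v)=-T(v,h)$, inequality (8) gives $s(h)\le\gamma$. Also $s(\hat h)\ge T(\hat h,h)$. Combining these facts with (1) and (8),
$$\min\Big\{\frac{R(\hat h)-R(h)}{2},\frac{\tau}{32}\Big\}\le2\gamma+\frac{C\tau D}{\epsilon M}.$$
We have $\gamma\le C\tau\sqrt{D/M}$. So the right side is below $\tau/32$ once $\epsilon M$ is a large enough multiple of $D$. It then bounds $(R(\hat h)-R(h))/2$, and (6) completes the proof. ∎

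### A.4 Proof of Theorem 6

One message changes each $\hat B(v)$ by at most $1/M$ and does not affect $\hat A$ or $\hat H$. Each score therefore changes by at most $5/M$, which proves privacy.

Let $\gamma=CD(1/M+1/J)$. By Lemma 1, with probability at least $1-\beta/4$ the cover contains an $h$ with
$$\rho:=\rho(h)\le\rho(h_0)+\gamma.$$
Condition on the cover.

Let $\hat p$ be an average of $l$ i.i.d. indicators with mean $p$. By Chernoff bounds, each of the events $\hat p>2p+\gamma$ and $p>2\hat p+\gamma$ has probability at most $e^{-l\gamma/8}$. So with probability at least $1-\beta/4$, at all arguments in $\hat H$,
$$\hat A\le2A+\gamma,\quad A\le2\hat A+\gamma,\quad\hat B\le2B+\gamma,\quad B\le2\hat B+\gamma.\tag{9}$$

When $Y=h(X)$, the messages $m(X,Y)$ and $m(X,h(X))$ have the same law, and neither refutes $h$. Hence
$$B(h)\le\rho,\qquad|B(v)-A(h,v)|\le\rho\quad\text{for all }v.\tag{10}$$

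**The score of $h$ is small.** By (9) and (10), $\hat B(h)\le2\rho+\gamma$. For every $v\in\hat H$,
$$\hat A(h,v)\le2B(v)+2\rho+\gamma\le4\hat B(v)+2\rho+3\gamma.$$
Thus $s(h)\le4(\rho+\gamma)$.

**A hypothesis far from $h$ has a large score.** For $u\in\hat H$, take $v=h$ in the maximum that defines $s(u)$. By (9), (10) and Lemma 5,
$$\begin{aligned}
s(u)&\ge\hat B(u)+\hat A(u,h)-4\hat B(h)\\
&\ge\frac{A(h,u)-\rho-\gamma}{2}+\frac{A(u,h)-\gamma}{2}-8\rho-4\gamma\\
&\ge\frac{\Pr[u(X)\ne h(X)]}{2r}-9(\rho+\gamma).
\end{aligned}$$

By (1), with probability at least $1-\beta/4$ we have $s(\hat h)\le s(h)+CD/(\epsilon M)$. Therefore
$$\Pr_X[\hat h(X)\ne h(X)]\le2r\Big(13(\rho+\gamma)+\frac{CD}{\epsilon M}\Big).$$
The theorem follows from $\rho(\hat h)\le\rho+\Pr_X[\hat h(X)\ne h(X)]$. ∎
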